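# Convergence of noisy overparametrized quantum neural networks beyond the perturbative regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overparametrization makes Quantum Neural Networks (QNNs) easier to train, but hardware noise can undo the rank saturation that defines it. We ask whether the training advantage survives. We consider periodic ansatzes with $M$ gates, an observable in the dynamical Lie algebra, and a parameter-independent channel within diamond distance $p$ of the identity after each gate. We first show that arbitrarily weak dephasing gives an Ising ansatz exponentially many spurious local minima at every depth. We then prove that Langevin training from random angles succeeds nevertheless. Suppose that the group twirl of the noise rescales the algebra, by an overall factor $\lambda$. This holds, for example, for every noise model on a universal ansatz. If $M\ge A$ and $\lambda\ge Ap\sqrt M$, then training on the noisy loss yields parameters whose expected *noiseless* loss, averaged over any training time $T\ge A$, is within $\epsilon$ of the global minimum. The constant $A$ depends only on $\epsilon$ and the generators. For Pauli generators it is polynomial in $1/\epsilon$, the number of qubits and the dimension of the algebra. Hence, for large $M$, the total error $pM$ may grow almost as $\frac12\ln M$. For coherent errors on a universal ansatz, $p$ may be of order $M^{-1/2}$, and we show that this order is optimal.

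## I. Introduction

A central result of classical learning theory is that gradient methods find global minima of sufficiently large neural networks [1]. Quantum Neural Networks (QNNs) display a similar transition. Once the number of parameters exceeds a threshold governed by the Dynamical Lie Algebra (DLA), the rank of the Quantum Fisher Information Matrix (QFIM) saturates and training becomes much easier [2]. For noiseless variational eigensolvers with enough parameters, convergence has been proved [3].

García-Martín, Larocca and Cerezo [4] showed that this picture is fragile. Noise can turn on null eigenvalues of the QFIM, so that an overparametrized QNN becomes underparametrized according to the rank criterion. For weak noise they observed a quasi-overparametrized regime, in which the new eigenvalues are small, and they left its performance open. This raises the question that matters most in practice: *does training a noisy overparametrized QNN still find the right parameters?*

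Previous guarantees need special noise or a small total error. Certain noise models leave the optimal parameters unchanged [5]. Legnini and Berberich [6] prove convergence for locally surjective ansatzes under sufficiently small perturbations. A perturbative comparison of the two losses requires $pM\ll1$, where $p$ is the error per gate and $M$ the number of gates. That condition works against overparametrization, which needs large $M$. There is also numerical evidence that overparametrized behavior persists under noise [7].

The closest result beyond perturbation theory is the white-noise theorem of Dalzell, Hunter-Jones and Brandão [8]. In the output distribution of a random circuit, weak local unital noise looks like global depolarizing noise, up to an error of order $p\sqrt M$. A trained circuit is not random, however. Its angles are chosen by querying the noisy device, so the optimizer could steer toward the circuits for which the approximation fails.

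In this work we show that such circuits exist and can be traps. We then prove that gradient flow with a weak thermal term, started from random angles, avoids them. When the twirled noise rescales the DLA, and the observable lies in the DLA, training reaches the noiseless optimum provided the surviving signal is large compared with $p\sqrt M$. The noise may be non-unital, coherent or correlated across qubits, and the total error $pM$ may diverge. To our knowledge, this is the first convergence guarantee for general noise in that regime.

## II. Framework

### A. Quantum neural networks

Consider $n$ qubits and let $d=2^n$. Let $H_1,\dots,H_K$ be distinct traceless Hermitian generators, each with integer eigenvalue differences, and set $H_{m+K}=H_m$. A periodic QNN with $L$ layers has $M=KL$ independent angles $\theta\in[0,2\pi)^M$ and implements

$$U(\theta)=U_M\cdots U_1,\qquad U_m=e^{-i\theta_mH_m}.$$

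We call it a *Pauli ansatz* if every generator is a Pauli string. We write $\mathrm{Ad}_U(X)=UXU^\dagger$.

### B. Dynamical Lie algebra and loss function

The DLA $\mathfrak g$ is the real Lie algebra generated by the $iH_k$. Let $D=\dim\mathfrak g$, and let $G$ be the closure of $e^{\mathfrak g}$. The ansatz is *universal* if $\mathfrak g=\mathfrak{su}(d)$. On $i\mathfrak g$ we use the inner product $\langle B,B'\rangle=\mathrm{Tr}[BB']/d$, with norm $|\cdot|$. We fix an orthonormal basis $\mathcal P$, made of Pauli strings in the case of a Pauli ansatz.

Throughout, $\rho$ is an arbitrary state and $O\in i\mathfrak g$ satisfies $\|O\|\le1$. The noiseless loss and its optimum are

$$\mathcal L(\theta)=\mathrm{Tr}[O\,\mathrm{Ad}_{U(\theta)}(\rho)],\qquad \mathcal L_*=\min_{U\in G}\mathrm{Tr}[O\,\mathrm{Ad}_U(\rho)].$$

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the generators and, for Pauli ansatzes, is bounded by a fixed polynomial in $n$ and $D$.

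### C. Quantum noise preliminaries

Gate $m$ is followed by an $n$-qubit channel $\mathcal N_m$ that does not depend on $\theta$ and satisfies $\|\mathcal N_m-\mathrm{id}\|_\diamond\le p<1$. The noisy loss is

$$\widetilde{\mathcal L}(\theta)=\mathrm{Tr}\big[O\,\mathcal N_M\circ\mathrm{Ad}_{U_M}\circ\cdots\circ\mathcal N_1\circ\mathrm{Ad}_{U_1}(\rho)\big].$$

Using the Haar measure on $G$, define the twirled channels

$$\overline{\mathcal N}_m=\int_G\mathrm{Ad}_U^{-1}\circ\mathcal N_m\circ\mathrm{Ad}_U\,dU,\qquad \overline{\mathcal N}=\overline{\mathcal N}_M\circ\cdots\circ\overline{\mathcal N}_1,$$

and the twirled loss $\overline{\mathcal L}(\theta)=\mathrm{Tr}[O\,\mathrm{Ad}_{U(\theta)}(\overline{\mathcal N}(\rho))]$. These are tools for the analysis. No twirling gates are added to the circuit.

**Definition 1 (Scalar twirl).** The noise has a *scalar twirl* if every $\overline{\mathcal N}_m^\dagger$ acts on $i\mathfrak g$ as multiplication by a number $\lambda_m$. Its *signal strength* is $\lambda=\prod_m\lambda_m$. If the twirl is not scalar, we set $\lambda=1$ by convention.

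For a scalar twirl, $\overline{\mathcal L}=\lambda\mathcal L$ and $(1-p)^M\le\lambda\le1$. For a universal ansatz, $\lambda_m$ is the decay parameter of randomized benchmarking [9].

**Lemma 1.** *The twirl is scalar in each of the following cases.*

1. *The ansatz is universal and the noise is arbitrary.*
2. *The ansatz is a Pauli ansatz with simple DLA, and every $\mathcal N_m$ is a Pauli channel.*
3. *The generators are $Z_j$ and $X_jX_{j+1}$ on an open chain with $n\ge5$, and every $\mathcal N_m$ is an arbitrary channel on two neighboring qubits.*

The proof is in Appendix A.

### D. Training dynamics

We draw $\theta(0)$ uniformly and train by Langevin dynamics on the noisy loss,

$$d\theta(t)=-\frac1{\lambda M}\nabla\widetilde{\mathcal L}(\theta(t))\,dt+\sqrt{\frac2{\beta M}}\,db(t).\tag{1}$$

Here $b$ is a standard Brownian motion in $\mathbb R^M$, and $\beta\ge1$ is an inverse temperature. The factor $1/(\lambda M)$ is the learning rate.

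## III. Results

### A. Ising toy model

We start with an example showing that weak noise need not leave the landscape free of traps.

Let $n\ge8$ be a multiple of four. Each layer applies all $X_jX_{j+1}$ rotations on an open chain and then all $Z_j$ rotations, so that $\mathfrak g\cong\mathfrak{so}(2n)$. After each $Z_j$ rotation, a $Z_j$ error occurs with probability $q$. The input is $|0\rangle^{\otimes n}$, and

$$O=-\frac1{2n}\sum_jc_jZ_j,\qquad c_j=\begin{cases}-1&j\text{ odd},\\ \ \ \,2&j\text{ even}.\end{cases}$$

**Theorem 1.** *For every $q\in(0,1/2)$ and every depth $L\ge1$, there are at least $2^{n/2-2}$ disjoint tori in parameter space with the following properties.*

1. *On each torus, $\widetilde{\mathcal L}$ is constant and exceeds its global minimum by at least $1/4$.*
2. *At all nearby points off the torus, $\widetilde{\mathcal L}$ is strictly larger.*
3. *If $L\ge2D+1$, each torus contains a point that is not a local minimum of $\mathcal L$.*

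See Appendix B for the proof. Without noise, one escapes from these points by moves whose low-order effects cancel, as for the higher-order traps of quantum control [10]. Dephasing spoils the cancellation. Noise was known to lift the degeneracy of existing minima [11]. Here it creates new minima, with a gap that does not shrink as $q\to0$.

### B. A deep QNN twirls its own noise

For a function $X$ of uniformly distributed angles, let

$$\|X\|_\psi=\inf\{s>0:\ \mathbb E\,e^{X^2/s^2}\le2\}$$

be its sub-Gaussian norm [12].

**Theorem 2.** *For every noise model of Section II C and every $m$,*

$$\|\widetilde{\mathcal L}-\overline{\mathcal L}\|_\psi\lesssim p\sqrt M,\qquad\|\partial_m(\widetilde{\mathcal L}-\overline{\mathcal L})\|_\psi\lesssim p\sqrt M.$$

This theorem is proved in Appendix C. It implies that the angles at which the two losses differ by more than $\delta$ occupy a fraction at most $2e^{-\delta^2/(Cp^2M)}$ of parameter space, with $C\lesssim1$. For a Pauli ansatz with a polynomial DLA, $C$ is polynomial in $n$, even if the noise drives the state out of its orbit.

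### C. Convergence to the noiseless optimum

Our main result is that training respects this approximation at all times and finds the optimum.

**Theorem 3.** *For every periodic ansatz and every $\epsilon\in(0,1)$ there are $\beta,A\ge1$, depending only on $\epsilon$ and the generators, with the following property. Suppose that the noise has a scalar twirl and that*

$$M\ge A,\qquad\lambda\ge A\,p\sqrt M.\tag{2}$$

*Then, for every $\rho$, every $O\in i\mathfrak g$ with $\|O\|\le1$, and every $T\ge A$, the dynamics (1) satisfies*

$$\frac1T\int_0^T\mathbb E\,\mathcal L(\theta(t))\,dt\le\mathcal L_*+\epsilon.\tag{3}$$

*Moreover, at every time $t\ge0$,*

$$\mathbb E\,\big|\widetilde{\mathcal L}(\theta(t))/\lambda-\mathcal L(\theta(t))\big|\le\epsilon.\tag{4}$$

*For Pauli ansatzes, $\beta$ and $A$ are bounded by a fixed polynomial in $n$, $D$ and $1/\epsilon$. If the twirl is not scalar, the same statements hold with $\lambda=1$, and with $\rho$ replaced by $\overline{\mathcal N}(\rho)$ in $\mathcal L$ and $\mathcal L_*$.*

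The proof is in Appendix D. Its key step is that the law of $\theta(t)$ stays within relative entropy $8\beta$ of the uniform law, independently of $M$ and $t$. This budget is enough to optimize $U(\theta)$, which lives in a group of fixed dimension. It is too small to concentrate on the exceptional set of Theorem 2.

**Corollary 1.** *Fix the ansatz and $\epsilon$. Conclusions (3) and (4) hold in both of the following cases.*

1. *The twirl is scalar, $pM\le(\frac12-\delta)\ln M$ for a fixed $\delta>0$, and $M$ is sufficiently large.*
2. *The ansatz is universal, every $\mathcal N_m$ is unitary, $M\ge A$, and $p\le1/(2A\sqrt M)$.*

In the first case the probability of a fault-free run can tend to zero, and the trained parameters are still nearly optimal for the noiseless circuit.

### D. Optimality of the noise tolerance

The scale $p\sqrt M$ in Eq. (2) cannot be improved in general.

**Theorem 4.** *Fix a universal Pauli ansatz, $\beta\ge1$ and $x>0$, and let $p=\sqrt{x/M}$. For every $T>0$ there are signs $\xi_m=\pm1$ such that, under the miscalibration errors $\mathcal N_m=\mathrm{Ad}_{\exp(-i\xi_mpH_m/2)}$,*

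$$\frac1T\int_0^T\mathbb E\,\mathcal L(\theta(t))\,dt-\mathcal L_*\ \ge\ (1-e^{-x/4})\,|\mathcal L_*|-o(1).$$

*The term $o(1)$ tends to zero as $M\to\infty$, uniformly in $T$.*

Corollary 1 and Theorem 4 are proved in Appendix E.

The logarithm in Corollary 1 is also of the right order for training with finitely many shots. Under global depolarizing noise, a run outputs the maximally mixed state except with probability $\lambda=e^{-\Theta(pM)}$. An optimizer that learns about the problem only from $\mathrm{poly}(M)$ runs therefore needs $pM=O(\ln M)$. This is the simplest case of a noise-induced barren plateau [13].

## IV. Implications for noisy training

**The rank criterion.** Ref. [4] shows that noise at the end of a circuit cannot raise the rank of the QFIM, while interleaved noise can. The channel $\overline{\mathcal N}$ commutes with the circuit and can be placed at its end. Theorems 2 and 3 thus show that, under Eq. (2), interleaved noise affects training like noise at the end. The rank of the noisy QFIM plays no role in the argument.

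**Error mitigation.** Dividing by $\lambda$ corrects the loss of a typical random circuit. Equation (4) shows that this correction remains valid when the circuit is optimized against the same noise.

**Finite steps and shots.** Discretize Eq. (1) with step $h\le\lambda^2$, and estimate each partial derivative by parameter shifts with mean square error at most $\Delta^2$. The Hessian of $\widetilde{\mathcal L}$ has norm $\lesssim M$, and the mean square displacement in one step is $\lesssim h$. The usual Girsanov estimate [14] then bounds the relative entropy between the interpolated scheme and Eq. (1) by $\lesssim\beta T(\Delta^2+Mh)/\lambda^2$. For a Pauli ansatz, the dynamics up to $T=A$ can therefore be reproduced with a number of steps and shots polynomial in $M$, $n$, $D$, $1/\epsilon$ and $1/\lambda$.

## V. Conclusions

We have separated two meanings of overparametrization. The absence of spurious local minima can fail at every depth under arbitrarily weak noise. The success of training is more robust. For observables in the DLA and noise with a scalar twirl, Langevin training of a deep enough QNN finds the noiseless optimum whenever the signal strength is large compared with $p\sqrt M$.

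The error per gate must still decrease with the size of the circuit, and the polynomial hidden in $A$ has a large degree that we have not optimized. It remains open whether $M$ can be taken close to the rank threshold of Ref. [2], and whether deterministic gradient descent admits a comparable guarantee.

## Appendix A: Proof of Lemma 1

The map $\overline{\mathcal N}_m^\dagger$ commutes with $G$ and preserves Hermiticity. In all three cases $\mathfrak g$ is simple, so by Schur's lemma it suffices to show that this map preserves $i\mathfrak g$.

In case 1, operator space is the sum of the trivial and adjoint representations, and the claim follows. In case 2, $\mathcal N_m^\dagger$ is diagonal in the Pauli basis, so it preserves $i\mathfrak g$, and so does its twirl.

In case 3, let $\Lambda^k$ be the span of the Majorana monomials of degree $k$. These spaces are $G$-invariant, and $i\mathfrak g$ is the Hermitian part of $\Lambda^2$. The only other copy of the adjoint representation is $\Lambda^{2n-2}$ [15].

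For a quadratic monomial $Q$, the operator $\mathcal N_m^\dagger(Q)$ is a combination of products $QR$, where $R$ is a Pauli string on the two noisy qubits. If $QR$ has even degree, so does $R$, which is then a monomial in the four Majorana operators of those qubits. Hence $QR$ has degree at most $6<2n-2$. Neither $\mathcal N_m^\dagger$ nor its twirl has a component from $\Lambda^2$ to $\Lambda^{2n-2}$. ∎

## Appendix B: Proof of Theorem 1

A bit string $z$ has energy $E(z)=-\frac14+\frac1n\sum_jc_jz_j$. Every string of even weight can be prepared by choosing the first-layer $XX$ angles in $\{0,\pi/2\}$ and setting all later $XX$ angles to zero. The $Z$ rotations and errors then contribute only phases. Let $\mathcal T_z$ be the torus with these $XX$ angles and arbitrary $Z$ angles, so that $\widetilde{\mathcal L}=E(z)$ on $\mathcal T_z$.

The ground string has ones exactly on the odd sites. Its weight is even, so $\min\widetilde{\mathcal L}=-3/4$.

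Now consider strings $z$ that vanish on the even sites and have even weight at most $n/4$. Complementing the odd sites shows that there are at least $2^{n/2-2}$ of them. Each has $E(z)\ge-1/2$, which proves item 1. Flipping two adjacent bits of such a string raises its energy by at least $1/n$.

For item 2, let $u_{l,j}$ be the deviation of the $XX$ angle on bond $j$ in layer $l$. Fix the pattern of $Z$ errors. Up to a global phase, the amplitude of the string obtained by flipping bond $j$ is

$$\sum_lu_{l,j}\,e^{i\phi_{l,j}}s_{l,j}+O(|u|^2).$$

The phases $\phi_{l,j}$ depend only on the $Z$ angles. The sign $s_{l,j}$ records the parity of the errors on qubits $j$ and $j+1$ in layers $l,\dots,L$. Thus

$$\mathbb E[s_{l,j}s_{l',j}]=r^{|l-l'|},\qquad r=(1-2q)^2<1.$$

This Toeplitz matrix is bounded below by the minimum of its symbol, which is $(1-r)/(1+r)$. Strings other than $z$ and its single-bond flips have probability $O(|u|^4)$. Therefore

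$$\widetilde{\mathcal L}-E(z)\ge\frac1n\,\frac{1-r}{1+r}\,|u|^2-O(|u|^3),$$

uniformly in the $Z$ angles. This proves item 2.

For item 3, take the point of $\mathcal T_z$ whose $Z$ angles vanish. We use the local form of the Chow–Rashevskii theorem [16, Sec. 3.2]: for every $\eta>0$, the products of $2D$ generator rotations with angles smaller than $\eta$ cover a neighborhood of the identity in $e^{\mathfrak g}$. Using one layer per factor, arbitrarily small changes in layers $2,\dots,2D+1$ can therefore implement any sufficiently small rotation in $e^{\mathfrak g}$.

Choose two odd sites $j<k$ with $z_j=z_k=0$. A rotation by an angle $t$ about $X_jZ_{j+1}\cdots Z_{k-1}X_k\in i\mathfrak g$ lowers $\mathcal L$ by $(2/n)\sin^2t$. ∎

## Appendix C: Proof of Theorem 2

The group $G$ acts on superoperators by $\Phi\mapsto\mathrm{Ad}_U\circ\Phi\circ\mathrm{Ad}_U^{-1}$. This action is unitary for the Hilbert–Schmidt inner product. Let $\Pi_k$ be the average over the rotations $e^{-i\theta H_k}$, and let $\Pi_G$ be the Haar average. Both are orthogonal projections.

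**Lemma 2.** *There is $\kappa\in(0,1)$ with $1/(1-\kappa)\lesssim1$ such that the product of $\Pi_1,\dots,\Pi_K$, in any order, has norm at most $\kappa$ on $\ker\Pi_G$.*

*Proof.* Let $v\in\ker\Pi_G$ be a unit vector, and let $\delta=\max_k\|v-\Pi_kv\|$. Label the projections in the order in which they act, and put $v_0=v$ and $v_k=\Pi_kv_{k-1}$. Since $v_k$ lies in the range of $\Pi_k$,

$$1-\|v_K\|^2=\sum_k\|v_k-v_{k-1}\|^2\ge\frac1K\max_k\|v-v_k\|^2\ge\frac{\delta^2}K.$$

A vector fixed by every $\Pi_k$ is $G$-invariant. By compactness, $\delta$ is therefore bounded below by a positive constant.

For a Pauli ansatz we make this bound polynomial with a Casimir argument, as in Ref. [17]. Let $J_P$ generate the action of $e^{-i\theta P}$. Its spectrum lies in $\{0,\pm2,\pm4\}$. The operator $\sum_{P\in\mathcal P}J_P^2$ commutes with $G$. On each of its eigenspaces in $\ker\Pi_G$ some $J_P$ is nonzero, so the eigenvalue is at least $4$. Hence $\|J_Pv\|\ge2/\sqrt D$ for some $P$.

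Every $P\in\mathcal P$ is proportional to a nested commutator of generators. A shortest such expression visits each basis element at most once. It follows that

$$P=\pm\mathrm{Ad}_W(H_k),\tag{C1}$$

where $W$ is a product of fewer than $D$ generator rotations by $\pi/4$. Each such rotation moves $v$ by at most $2\delta$, so $\|J_Pv\|\le4(\delta+2(D-1)\delta)\le8D\delta$. We obtain $\delta\ge1/(4D^{3/2})$. Since $K\le D$, we can take $\kappa^2=1-1/(16D^4)$. ∎

*Proof of Theorem 2.* Both losses are bounded by one, so we may assume $p\sqrt M\le1$. Put $W_m=U_m\cdots U_1$ and

$$\mathcal M_m=\mathrm{Ad}_{W_m}^{-1}\circ\mathcal N_m\circ\mathrm{Ad}_{W_m},\qquad\sigma_m=\mathcal M_m\circ\cdots\circ\mathcal M_1(\rho),\qquad\sigma_0=\rho.$$

The noisy output is $\mathrm{Ad}_{U(\theta)}(\sigma_M)$, and $\|\sigma_m-\sigma_{m-1}\|_1\le p$. The coefficients of $U^\dagger OU\in i\mathfrak g$ in the basis $\mathcal P$ have modulus at most one. Hence

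$$|\widetilde{\mathcal L}-\overline{\mathcal L}|\le\sum_{P\in\mathcal P}|Z_P|,\qquad Z_P=\mathrm{Tr}[P(\sigma_M-\overline{\mathcal N}(\rho))].$$

Telescoping gives $Z_P=\sum_m\varphi_m(\sigma_{m-1})$, where

$$\varphi_m(X)=\mathrm{Tr}\big[P\,\overline{\mathcal N}_M\circ\cdots\circ\overline{\mathcal N}_{m+1}\circ(\mathcal M_m-\overline{\mathcal N}_m)(X)\big].$$

Each functional $\varphi_m$ depends only on $\theta_1,\dots,\theta_m$. Its norm, dual to the trace norm, is at most $2p\|P\|$.

Let $\mathbb E_m$ denote expectation conditioned on $\theta_1,\dots,\theta_m$. Then

$$\mathbb E_m[\mathcal M_{m+j}-\overline{\mathcal N}_{m+j}]=\mathrm{Ad}_{W_m}^{-1}\circ\big[(\Pi_{m+1}\cdots\Pi_{m+j}-\Pi_G)(\mathcal N_{m+j}-\mathrm{id})\big]\circ\mathrm{Ad}_{W_m}.$$

Superoperators satisfy $\|\Phi\|_{1\to1}\le\sqrt d\,\|\Phi\|_{\rm HS}$ and $\|\Phi\|_{\rm HS}\le d\,\|\Phi\|_{1\to1}$. Lemma 2 therefore gives

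$$\|\mathbb E_m\varphi_{m+j}\|\le p\|P\|\min\{2,\ d^{3/2}\kappa^{\lfloor j/K\rfloor}\}.$$

The sum of these minima over $j$ is $O(Kn/(1-\kappa))$, which is $\lesssim1$.

Following Gordin's martingale method [18], set $C_m=\sum_{j=1}^{M-m}\mathbb E_m\varphi_{m+j}$. Then $\|C_m\|\lesssim p$, $C_M=0$, and $C_{m-1}=\mathbb E_{m-1}[\varphi_m+C_m]$. Summation by parts yields

$$Z_P=\sum_{m=1}^M(\varphi_m+C_m-C_{m-1})(\sigma_{m-1})+C_0(\rho)+\sum_{m=1}^MC_m(\sigma_m-\sigma_{m-1}).\tag{C2}$$

The first sum is a martingale with increments $\lesssim p$. By Azuma's inequality, its sub-Gaussian norm is $\lesssim p\sqrt M$. The remaining terms are $\lesssim p+p^2M\le2p\sqrt M$. Summing over $P$ proves the first bound.

The difference $\widetilde{\mathcal L}-\overline{\mathcal L}$ is a trigonometric polynomial in $\theta_m$, of degree at most the spectral width of $H_m$. Its derivative is therefore a fixed linear combination of its translates. For a Pauli generator, it is the difference of the translates by $\pm\pi/4$. Since $\|\cdot\|_\psi$ is translation invariant, the second bound follows. ∎

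## Appendix D: Proof of Theorem 3

Let $\sigma=\rho$ for a scalar twirl, and $\sigma=\overline{\mathcal N}(\rho)$ otherwise. Put

$$f(U)=\mathrm{Tr}[O\,\mathrm{Ad}_U(\sigma)],\qquad\ell=\widetilde{\mathcal L}/\lambda,\qquad e(\theta)=\ell(\theta)-f(U(\theta)).$$

In both cases $e=(\widetilde{\mathcal L}-\overline{\mathcal L})/\lambda$. Theorem 2 and Eq. (2) give

$$\|e\|_\psi\lesssim1/A,\qquad\|\partial_me\|_\psi\lesssim1/A.\tag{D1}$$

For $B\in i\mathfrak g$, let $\partial_Bf(U)=\frac d{dt}f(e^{-itB}U)|_{t=0}$. Define the gradient $g\in i\mathfrak g$ and the symmetric Hessian $S$ by

$$\langle g,B\rangle=\partial_Bf,\qquad\langle B,SB\rangle=\partial_B^2f.$$

Write $S_-\ge0$ for the negative part of $S$. All derivatives of $f$ up to third order are $\lesssim1$.

We need three lemmas. The first is a quantitative form of the classical fact that a linear function on an adjoint orbit has no spurious local minima [19]. It assumes no spectral gap.

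**Lemma 3.** *At every $U\in G$, one has $f(U)-\min_Gf\lesssim(|g|+\|S_-\|)^{1/2}$.*

*Proof.* Identify $i\mathfrak g$ with $\mathfrak g$. Let $Y=-O$, and let $X\in i\mathfrak g$ represent the functional $B\mapsto\mathrm{Tr}[B\,\mathrm{Ad}_U(\sigma)]$. Then

$$g=[Y,X],\qquad\langle B,SB\rangle=\langle[Y,B],[X,B]\rangle,$$

and we must bound the gap $\max_{W\in G}\langle Y,\mathrm{Ad}_WX\rangle-\langle Y,X\rangle$. The gap is always $\lesssim1$. It thus suffices to show that it is $\lesssim\sqrt\eta$ whenever $|g|+\|S_-\|\le\eta$ with $\eta\in(0,1]$.

Choose a Cartan subalgebra and simple roots for which $Y$ is dominant. Let $\omega_i$ be the basis of the semisimple part of this subalgebra that is dual to the simple roots. Then $|\omega_i|\lesssim1$. Indeed, for a Pauli ansatz, every $B$ orthogonal to the center satisfies $4|B|^2\le\|\mathrm{ad}_B\|_{\rm HS}^2$. Root coefficients are at most $6$, so $|\omega_i|\le3\sqrt D$.

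*Reduction to a commuting pair.* Up to its central part, $Y=\sum_iy_i\omega_i$ with $y_i\ge0$. Obtain $Y'$ by deleting the terms with $y_i<\sqrt\eta$, so that $|Y-Y'|\lesssim\sqrt\eta$. Let $X'$ be the projection of $X$ onto the centralizer of $Y'$.

A root with $\alpha(Y')\ne0$ has $|\alpha(Y)|\ge\sqrt\eta$. Hence $|X-X'|\le|g|/\sqrt\eta\le\sqrt\eta$. Replacing $(Y,X)$ by the commuting pair $(Y',X')$ changes both the gap and the Hessian by $\lesssim\sqrt\eta$.

*The commuting case.* Choose a Cartan subalgebra containing $Y'$ and $X'$, with $Y'$ dominant, and redefine the $\omega_i$ accordingly. On the plane of a root $\alpha$, the Hessian equals $\alpha(Y')\alpha(X')$. Thus $\alpha(Y')\alpha(X')\ge-\eta'$ for all roots, with $\eta'\lesssim\sqrt\eta$.

Write $X'=wX_+$, with $X_+$ dominant and $w$ in the Weyl group. The maximum over the orbit is $\langle Y',X_+\rangle$. Let $y_i',x_j\ge0$ be the coefficients of $Y'$ and $X_+$ in the basis $\omega_i$. The gap equals

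$$\sum_{i,j}y_i'x_j\,\langle\omega_i,\omega_j-w\omega_j\rangle.\tag{D2}$$

Fix $i$ and $j$. Suppose first that $\alpha(\omega_i)\alpha(w\omega_j)<0$ for some positive root $\alpha$. Then $w^{-1}\alpha$ is negative. Hence $-\alpha(Y')\alpha(X')$ is a combination of the products $y'_kx_l$ with nonnegative integer coefficients, and the coefficient of $y_i'x_j$ is at least one. It follows that $y_i'x_j\le\eta'$.

If there is no such root, no wall strictly separates $\omega_i$ from $w\omega_j$, so they lie in a common closed Weyl chamber. The Weyl element that makes this chamber dominant maps them to $\omega_i$ and $\omega_j$. The corresponding term of (D2) then vanishes.

Every term of (D2) is therefore $\lesssim\eta'$. ∎

Next, let $B_m=\mathrm{Ad}_{U_M\cdots U_{m+1}}(H_m)$. This vector does not depend on $\theta_m$, and $\partial_m[F(U(\theta))]=\partial_{B_m}F$ for any differentiable $F$. Define the operators on $i\mathfrak g$

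$$\Gamma(\theta)=\frac1M\sum_mB_mB_m^T,\qquad\overline\Gamma=\frac1K\sum_{k=1}^K\int_G(\mathrm{Ad}_UH_k)(\mathrm{Ad}_UH_k)^T\,dU.$$

**Lemma 4.** *The operator $\overline\Gamma$ is invertible, with $\|\overline\Gamma^{-1}\|\lesssim1$. Every entry of $\Gamma-\overline\Gamma$ has sub-Gaussian norm $\lesssim M^{-1/2}$.*

*Proof.* The conjugates of the generators span an ideal that contains the generators. They therefore span $i\mathfrak g$, and $\overline\Gamma>0$. For a Pauli ansatz, Eq. (C1) and Haar invariance give

$$|B|^2=\sum_{P\in\mathcal P}\int_G\langle B,\mathrm{Ad}_UP\rangle^2\,dU\le DK\,\langle B,\overline\Gamma B\rangle.$$

Let $y_m$ be an entry of $B_mB_m^T$ minus its Haar average. Apply Lemma 2 to the superoperator $H_mH_m^T$. It shows that the expectation of $y_m$, conditioned on the angles with index above $m+j$, has modulus $\lesssim\kappa^{\lfloor j/K\rfloor}$. Now use the decomposition (C2) with time reversed and with scalars in place of functionals. It writes $\sum_my_m$ as a martingale with increments $\lesssim1$, plus boundary terms $\lesssim1$. Azuma's inequality completes the proof. ∎

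Let $\mu_t$ be the density of $\theta(t)$ relative to the uniform law. It is smooth and positive. Set

$$\mathrm{KL}_t=\mathbb E\ln\mu_t(\theta(t)),\qquad s_t=\nabla\ln\mu_t+\beta\nabla\ell.$$

As in adaptive data analysis [20], the Donsker–Varadhan inequality gives, for any function $X$,

$$\mathbb E\,X(\theta(t))^2\le\|X\|_\psi^2\,(\mathrm{KL}_t+1).\tag{D3}$$

The next lemma adapts free-energy arguments from the theory of Langevin sampling and generalization [21, 22]. The loss $\ell$ can be as large as $1/\lambda$, so its range would give a poor bound. We use (D3) to close the estimate instead.

**Lemma 5.** *If $\beta\|e\|_\psi\le1$, then for all $t$ and $T$,*

$$\mathrm{KL}_t\le8\beta,\qquad\int_0^T\mathbb E|s_t|^2\,dt\le4\beta^2M.$$

*Proof.* The Fokker–Planck equation is $\partial_t\mu_t=(\beta M)^{-1}\nabla\cdot(\mu_ts_t)$, with $\mu_0=1$. Integration by parts gives

$$\mathrm{KL}_t+\frac1{\beta M}\int_0^t\mathbb E|s_{t'}|^2dt'=\beta\big(\mathbb E\,\ell(\theta(0))-\mathbb E\,\ell(\theta(t))\big).\tag{D4}$$

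By $|f|\le1$ and (D3), the right-hand side is at most

$$2\beta+1+\sqrt{\mathrm{KL}_t+1}\le4\beta+\tfrac12\mathrm{KL}_t.$$

Both claims follow. ∎

*Proof of Theorem 3.* Given $\beta$, choose $A=C\beta^3$ with $C\lesssim1$ large enough that $\beta\|e\|_\psi\le1$. This is possible by (D1). Let $\mathbb E_T$ denote expectation over the dynamics and over a uniform time in $[0,T]$. Lemmas 4 and 5, together with (D1), (D3) and $M,T\ge A$, give

$$\mathbb E_T\|\Gamma-\overline\Gamma\|\lesssim\frac1\beta,\qquad\frac{\mathbb E_T|\nabla e|}{\sqrt M}\lesssim\frac1\beta,\qquad\frac{\mathbb E_T|s_t|}{\sqrt M}\lesssim1.\tag{D5}$$

*Step 1: integration by parts on the group.* Let $V$ be a $C^1$ function of $\mathrm{Ad}_U$ with values in $i\mathfrak g$. Let $V'$ be the linear map $B\mapsto\partial_BV$. Lift $V$ to the vector field $u$ on parameter space with components

$$u_m=\frac1M\langle B_m,\overline\Gamma^{-1}V\rangle.$$

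Since $B_m$ does not depend on $\theta_m$,

$$\nabla\cdot u=\mathrm{Tr}[\overline\Gamma^{-1}V'\Gamma],\qquad u\cdot\nabla\ell=\langle g,\Gamma\overline\Gamma^{-1}V\rangle+u\cdot\nabla e,\qquad|u|\lesssim\frac{\|V\|_\infty}{\sqrt M}.$$

Integration by parts on the torus gives $\mathbb E_T[\nabla\cdot u-\beta\,u\cdot\nabla\ell]=-\mathbb E_T[u\cdot s_t]$. Replacing $\Gamma$ by $\overline\Gamma$ and using (D5), we find

$$\big|\mathbb E_T[\mathrm{Tr}\,V'-\beta\langle g,V\rangle]\big|\lesssim\|V\|_\infty+\|V'\|_\infty/\beta.\tag{D6}$$

*Step 2: the gradient is small.* Taking $V=g$ in (D6) yields

$$\mathbb E_T|g|^2\lesssim1/\beta.\tag{D7}$$

*Step 3: the negative curvature is small.* For $P\in\mathcal P$, put

$$v=S_-^2P,\qquad y=\sqrt\beta\,\langle v,g\rangle,\qquad a=-\langle v,Sv\rangle=\langle P,S_-^5P\rangle.$$

The function $x\mapsto\min(x,0)^2$ is $C^1$, and so is the associated function of symmetric matrices. Hence $v$ is $C^1$, with $|v|\lesssim1$ and $\|v'\|\lesssim1$. Also, $0\le a\lesssim1$.

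Take $V=-\tanh(y)\,v$. Then $\|V\|_\infty\lesssim1$ and $\|V'\|_\infty\lesssim\sqrt\beta$, and

$$\mathrm{Tr}\,V'-\beta\langle g,V\rangle=\sqrt\beta\,\big(a\,\mathrm{sech}^2y+y\tanh y\big)-\sqrt\beta\,\mathrm{sech}^2(y)\,\langle v'v,g\rangle-\tanh(y)\,\mathrm{Tr}\,v'.$$

Since $y\tanh y\ge\tanh^2y$, the first bracket is at least $\min(a,1)$. By (D7), the last two terms have expected modulus $\lesssim1$. Equation (D6) now gives $\mathbb E_T\min(a,1)\lesssim\beta^{-1/2}$, and hence $\mathbb E_T\,a\lesssim\beta^{-1/2}$. Summing over $P$,

$$\mathbb E_T\,\mathrm{Tr}\,S_-^5\lesssim\beta^{-1/2}.\tag{D8}$$

*Step 4: conclusion.* Lemma 3, Eqs. (D7) and (D8), and Jensen's inequality give

$$\mathbb E_Tf-\min_Gf\lesssim\beta^{-1/20}.$$

Choosing $\beta=C'\epsilon^{-20}$ with a sufficiently large $C'\lesssim1$ proves Eq. (3). Finally, (D3) and Lemma 5 give

$$\mathbb E|e(\theta(t))|\le3\sqrt\beta\,\|e\|_\psi\le3/\sqrt\beta\le\epsilon,$$

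which is Eq. (4). ∎

## Appendix E: Proofs of Corollary 1 and Theorem 4

*Proof of Corollary 1.* In case 1, $\lambda\ge(1-p)^M\ge\frac12M^{-1/2+\delta}$ for large $M$, while $p\sqrt M\le M^{-1/2}\ln M$. So Eq. (2) holds once $M$ is large enough.

In case 2, write $\mathcal N_m=\mathrm{Ad}_E$. Testing the diamond norm on a maximally entangled state gives $|\mathrm{Tr}E|^2/d^2\ge1-p^2/4$. Therefore

$$\lambda_m=\frac{|\mathrm{Tr}E|^2-1}{d^2-1}\ge1-\frac{p^2}3,$$

and $\lambda\ge1-p^2M/3\ge\frac12\ge Ap\sqrt M$. ∎

*Proof of Theorem 4.* Each error has diamond distance $2\sin(p/2)\le p$ from the identity. Since $H_m$ anticommutes with $d^2/2$ Pauli strings,

$$\lambda=\Big(1-\frac{d^2(1-\cos p)}{2(d^2-1)}\Big)^M\longrightarrow\exp\Big(-\frac{x\,d^2}{4(d^2-1)}\Big)\le e^{-x/4}.$$

This value does not depend on the signs $\xi$.

Put $\vartheta=\theta+p\xi/2$, so that $\widetilde{\mathcal L}(\theta)=\mathcal L(\vartheta)$. Then $\vartheta(t)$ follows Langevin dynamics for $\mathcal L/\lambda$ from the uniform law, and its law does not depend on $\xi$. By (D4), its relative entropy from the uniform law is at most $2\beta/\lambda$.

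Now average over uniformly random signs. The average of $\mathcal L(\vartheta-p\xi/2)$ is the noisy loss at $\vartheta$ for the channels

$$\cos^2(p/2)\,\mathrm{id}+\sin^2(p/2)\,\mathrm{Ad}_{H_m}.$$

These have the same signal strength $\lambda$, but their diamond distance from the identity is at most $p^2/2$. Theorem 2 and (D3) give, at every time,

$$\big|\mathbb E_\xi\mathbb E\,\mathcal L(\theta(t))-\lambda\,\mathbb E\,\mathcal L(\vartheta(t))\big|\lesssim p^2\sqrt M\sqrt{\beta/\lambda}=x\sqrt{\frac\beta{\lambda M}}=o(1).$$

Hence, for some choice of signs, the time-averaged noiseless loss is at least $\lambda\mathcal L_*-o(1)$. The Haar average of the noiseless loss is zero, so $\mathcal L_*\le0$. The excess over $\mathcal L_*$ is thus at least $(1-\lambda)|\mathcal L_*|-o(1)$. ∎
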